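\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ue}{u_{\mathrm e}}
\newcommand{\ud}{u_{\mathrm d}}
\newcommand{\lame}{\lambda_{\mathrm e}}
\newcommand{\Hs}{\mathcal{H}^2}
\newcommand{\risk}{\mathcal{R}(\hat f)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lec}[2]{\stackrel{\text{#1}}{#2}}

\begin{document}
\title{General Coded Computing: An Elementary Proof of Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General coded computing evaluates a smooth function on unreliable servers and
decodes their answers with a smoothing spline. Moradi, Akbarinodehi, and
Maddah-Ali bounded its worst-case error when some servers are adversarial, and
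deduced the rate $N^{\frac65(a-1)}$ for $\mathcal{O}(N^a)$ adversaries among $N$
servers. Their proof relies on spline approximation theory and on
equivalent-kernel estimates.

This paper gives a short, self-contained proof of that bound. It uses the
first-order optimality condition of the decoder, the pigeonhole principle, the
mean value theorem, and the Cauchy--Schwarz inequality. It covers the whole
parameter range of the original theorem, gives explicit constants, and removes
two of the original error terms.
\end{abstract}

\section{Introduction}\label{sec:intro}
Coded computing protects a distributed computation by giving the servers
redundant combinations of the inputs. Algebraic codes recover polynomial
computations exactly \cite{yu2019}. For more general functions, approximate
recovery is possible with rational interpolation \cite{jahani2022,soleymani2022}
or smoothing splines \cite{moradi2024}.

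Moradi, Akbarinodehi, and Maddah-Ali \cite{source} showed that the spline
decoder withstands adversarial servers without having to identify them. Their
main result is a finite-$N$ error bound \cite[Theorem~2]{source}, from which
their encoder design and convergence rate follow. To prove it, they introduce a
second spline, fitted to uncorrupted answers. Its error is bounded using
Ragozin's estimates \cite{ragozin1983}, Sobolev interpolation inequalities, and
an argument that the error vanishes somewhere. The distance between the two
splines is then bounded by comparing the spline's weight function with a Green's
function \cite{nychka1995}, and the Green's function with an explicit kernel
\cite{messer1993}. The same authors follow this plan for noisy regression in
\cite{regression}. Their extended version \cite{journal}, which treats
vector-valued computations, also sets up its analysis with the second spline and
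the weight function.\footnote{This description of \cite{journal} is based on its
preliminaries and its error decomposition. We have not examined its proof
section.}

In this paper, we prove the bound without a second spline, a weight function, or
any of these estimates. We measure the decoding error in the norm given by the
quadratic part of the decoder's own objective. A two-point argument shows that
this norm controls the supremum norm (Lemma~\ref{lem:sup}). The optimality
condition then bounds the effects of smoothing and of corruption together, in
the single chain \eqref{eq:energy}.

The ingredients have precedents. Lemma~\ref{lem:sup} is a sampling inequality,
and combining such inequalities with the optimality of a regularized fit is an
established method \cite{wendland2005,arcangeli2007,rieger2009}. Sobolev norms
weighted by the smoothing parameter are central to the spline analysis of
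Eggermont and LaRiccia \cite{eggermont2006}. Hohage and Werner \cite{hohage2014}
control noise of small support through a supremum-norm interpolation inequality,
for regularization with an $L^1$ data term. Our contribution is to show that one
sampling inequality yields the entire adversarial bound, and to prove that
inequality directly on the grid in a few lines.

Sections~\ref{sec:problem} and~\ref{sec:scheme} recall the model and the scheme.
Section~\ref{sec:theory} states the guarantees, numbered as in \cite{source},
and Section~\ref{sec:proofs} proves them. The proof of the main theorem is
contained in Section~\ref{sec:mainproof}.

{\bf Notations:}
Let $[n]=\{1,\dots,n\}$ and $\Omega=[0,1]$. We write $\norm{\cdot}$ for the norm
of $L^2(\Omega)$ and $\norm{\cdot}_\infty$ for the supremum norm on $\Omega$.
The Sobolev space $\Hs$ consists of all $u\in C^1(\Omega)$ such that $u'$ is
absolutely continuous and $u''\in L^2(\Omega)$. Its norm is given by
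$\norm{u}_{\Hs}^2=\norm{u}^2+\norm{u'}^2+\norm{u''}^2$.

\section{Problem Formulation}\label{sec:problem}
We work in the scalar setting in which the theorems of \cite{source} are stated.
A master node seeks $f(x_1),\dots,f(x_K)$, where $f:\mathbb{R}\to[-M,M]$
satisfies $|f'|\leqslant\nu$ and $|f''|\leqslant\eta$ for some $\nu,\eta>0$. As
in the proofs of \cite{source}, these bounds are used on an interval containing
the inputs and the range of the encoder. There are $N\geqslant2$ workers. An
unknown set $\mathcal{B}$ of at most $\gamma\in\{0,\dots,N\}$ of them is
controlled by an adversary. Fix distinct points
$\alpha_1,\dots,\alpha_K\in\Omega$, and let $\beta_n=n/N$ for $n\in[N]$.
\begin{enumerate}
\item \textbf{Encoding:} The master chooses $\ue\in\Hs$ and gives worker $n$ the
value $\ue(\beta_n)$.
\item \textbf{Computing:} Worker $n$ answers $\bar y_n\in[-M,M]$. This answer
equals $f(\ue(\beta_n))$ if $n\notin\mathcal{B}$, and is arbitrary otherwise.
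\item \textbf{Decoding:} The master fits $\ud\in\Hs$ to the answers and outputs
$\hat f(x_k):=\ud(\alpha_k)$ for $k\in[K]$.
\end{enumerate}
With $\mathcal{A}_\gamma$ denoting all choices of $\mathcal{B}$ and of its
answers, the worst-case error is
\begin{align}
\risk:=\sup_{\mathcal{A}_\gamma}\frac1K\sum_{k=1}^K
\bigl(\ud(\alpha_k)-f(x_k)\bigr)^2 .
\end{align}
Honest workers return samples of $g:=f\circ\ue$. The derivative
$g'=(f'\circ\ue)\,\ue'$ is the product of a Lipschitz function and an absolutely
continuous function. It is therefore absolutely continuous, with
\begin{align}\label{eq:chain}
|g''|\leqslant\eta\,|\ue'|^2+\nu\,|\ue''|\quad\text{almost everywhere}.
\end{align}
In particular, $g\in\Hs$.

\section{The Scheme}\label{sec:scheme}
Both designs below are those of \cite{source}.

\subsection{Decoder Design}
Given a smoothing parameter $\lambda>0$, written $\lambda_{\mathrm d}$ in
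\cite{source}, the decoder is the cubic smoothing spline
\begin{align}\label{eq:dec}
\ud=\underset{u\in\Hs}{\operatorname{argmin}}\;J(u),\qquad
J(u):=\frac1N\sum_{n=1}^N\bigl(u(\beta_n)-\bar y_n\bigr)^2+\lambda\norm{u''}^2 .
\end{align}
For $N\geqslant2$, this minimizer exists, is unique, and depends linearly on
$(\bar y_1,\dots,\bar y_N)$ \cite{wahba1990}. The proof of the main theorem uses
only that $\ud$ minimizes $J$.

\subsection{Encoder Design}
Given $c>0$, $\lame>0$, and a strictly increasing function
$\psi:[0,\infty)\to[0,\infty)$, the encoder is a minimizer over $u\in\Hs$ of
\begin{align}\label{eq:enc}
\frac cK\sum_{k=1}^K\bigl(u(\alpha_k)-x_k\bigr)^2
+\lame\,\psi\bigl(\norm{u}_{\Hs}^2\bigr).
\end{align}
This choice matters only for Corollary~\ref{cor:rate}. The three theorems hold
for every $\ue\in\Hs$.

\section{Theoretical Guarantees}\label{sec:theory}
We begin with the limit on what the scheme can tolerate. The following is a
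quantitative form of \cite[Theorem~1]{source} for the decoder \eqref{eq:dec},
which is the decoder treated in the proof given there. It is included for
completeness; a lower bound for this design also appears in \cite{journal}.

\begin{theorem}[Impossibility Result]\label{th:lower}
For every $f$, $\ue$, and $\lambda>0$, the decoder \eqref{eq:dec} has
$\risk\geqslant M^2\gamma^2/N^2$. Hence its error cannot tend to zero if
$\gamma\geqslant\mu N$ for a fixed $\mu>0$.
\end{theorem}

The main theorem is the following upper bound.

\begin{theorem}[Error Bound]\label{th:main}
Let $C_\lambda>0$ and $C_\lambda N^{-4}<\lambda\leqslant1$. For every
$\ue\in\Hs$, the decoder \eqref{eq:dec} satisfies
\begin{align}\label{eq:main}
\risk\leqslant C\,\frac{M^2\gamma^2}{N^2}\,\lambda^{-\frac12}
+\bigl(84\lambda^{\frac34}+28N^{-3}\bigr)\norm{(f\circ\ue)''}^2
+\frac{2\nu^2}{K}\sum_{k=1}^K\bigl(\ue(\alpha_k)-x_k\bigr)^2,
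\end{align}
where $C=784\max\{9,\,C_\lambda^{-3/2}\}$.
\end{theorem}

In \cite[Theorem~2]{source}, the numbers $84$ and $28$ are unspecified constants
$C_4$ and $C_5$, and the first term of \eqref{eq:main} is replaced by
\[
C_1\frac{M^2\gamma^2}{N^4}
+C_2\frac{M^2\gamma^2}{N^2}\lambda^{-\frac12}
\Bigl(e^{\pm\sqrt2\,\lambda^{-1/4}}+C_3\Bigr),
\]
where $C_1$ and $C_2$ also depend on $C_\lambda$. The exponent is printed with a
plus sign in that statement and derived with a minus sign in its proof.
Theorem~\ref{th:main} implies both versions, with $C_2=C$, $C_3=1$, and any
$C_1\geqslant0$.

The encoder objective \eqref{eq:enc} and the convergence rate follow from
Theorem~\ref{th:main}.

\begin{theorem}[Encoder Bound]\label{th:enc}
Under the assumptions of Theorem~\ref{th:main},
\[
\risk\leqslant\frac{2\nu^2}{K}\sum_{k=1}^K\bigl(\ue(\alpha_k)-x_k\bigr)^2
+\lame\,\psi\bigl(\norm{\ue}_{\Hs}^2\bigr),
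\]
where $\psi(t)=(1+t)^2$ and
$\lame=CM^2\gamma^2N^{-2}\lambda^{-\frac12}
+8(\nu^2+\eta^2)(84\lambda^{\frac34}+28N^{-3})$.
\end{theorem}

\begin{corollary}[Convergence Rate]\label{cor:rate}
Fix $f$, $\{(\alpha_k,x_k)\}_{k=1}^K$, and $a\in[0,1)$. Let
$\gamma=\mathcal{O}(N^a)$ and $\lambda=\Theta(N^{\frac85(a-1)})$. Let $\ue$ be
either a fixed function in $\Hs$ with $\ue(\alpha_k)=x_k$ for all $k$, or a
minimizer of \eqref{eq:enc} with $c,\psi$ fixed and
$\lame=\mathcal{O}(N^{\frac65(a-1)})$. Then
$\risk=\mathcal{O}(N^{\frac65(a-1)})$.
\end{corollary}

The value of $\lame$ in Theorem~\ref{th:enc} meets this condition. The choice of
$\lambda$ is the one made in the proof of \cite[Corollary~1]{source}, whose
statement writes $\mathcal{O}$ in place of $\Theta$.

\begin{remark}[Tolerance]\normalfont
For $\gamma\geqslant1$, a fixed interpolating encoder and
$\lambda=(\gamma/N)^{8/5}$ give $\risk=\mathcal{O}((\gamma/N)^{6/5})$ in
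\eqref{eq:main}. By Theorem~\ref{th:lower}, the scheme can therefore achieve
vanishing error exactly when $\gamma=o(N)$. Theorem~\ref{th:lower} does not
extend to arbitrary decoders. If $\ue$ equals $x_k$ on a fixed neighborhood of
each $\alpha_k$, then majority votes recover every $f(x_k)$ despite a small
constant fraction of adversaries.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower}}
The decoder is linear and reproduces constant data. Thus
$\frac1K\sum_k\ud(\alpha_k)=\sum_nw_n\bar y_n$ for fixed weights with
$\sum_nw_n=1$. Let $\mathcal{B}$ index the $\gamma$ largest weights, whose sum
is at least $\gamma/N$. Consider the attack in which all of $\mathcal{B}$
answers $M$, and the attack in which all of $\mathcal{B}$ answers $-M$. The two
values of $\frac1K\sum_k(\ud(\alpha_k)-f(x_k))$ differ by at least $2M\gamma/N$,
so one has absolute value at least $M\gamma/N$. The claim follows because a mean
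of squares is at least the square of the mean. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:mainproof}
For $h\in\Hs$, define
\[
\norm{h}_N^2:=\frac1N\sum_{n=1}^Nh(\beta_n)^2,\qquad
\norm{h}_*^2:=\norm{h}_N^2+\lambda\norm{h''}^2 .
\]

\begin{lemma}\label{lem:sup}
Let $N\geqslant2$, $0<\lambda\leqslant1$, and
$A:=7\max\{3\lambda^{-\frac14},\,\lambda^{-1}N^{-3}\}$. Then
$\norm{h}_\infty\leqslant\sqrt A\,\norm{h}_*$ for all $h\in\Hs$.
\end{lemma}

\begin{proof}
Put $r:=\lceil N\lambda^{1/4}/3\rceil$ and $\delta:=r/N$. Then
$2r\leqslant2\lceil N/3\rceil\leqslant N$. Since
$x\leqslant\lceil x\rceil\leqslant\max\{2x,1\}$ for $x>0$, we also have
\begin{align}\label{eq:delta}
\tfrac13\lambda^{\frac14}\leqslant\delta\leqslant\max\{\lambda^{\frac14},N^{-1}\}.
\end{align}
Fix $z\in\Omega$, and choose an integer $0\leqslant j\leqslant N-2r$ such that
$z\in I:=[\frac jN,\frac jN+2\delta]$. This interval contains the $r$ disjoint
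pairs $\{\beta_{j+i},\beta_{j+i+r}\}$, $i\in[r]$, each consisting of two points
at distance $\delta$. By the pigeonhole principle, one such pair $\{s,t\}$
satisfies
\begin{align}\label{eq:pair}
h(s)^2+h(t)^2\leqslant\frac1r\sum_{n=1}^Nh(\beta_n)^2=\delta^{-1}\norm{h}_N^2 .
\end{align}
As $I$ has length $2\delta$, one point of this pair, say $s$, is within $\delta$
of $z$.

By the mean value theorem, $|h'|\leqslant(|h(s)|+|h(t)|)/\delta$ at some point
of $I$. Any two values of $h'$ on $I$ differ by at most
$\int_I|h''|\leqslant\sqrt{2\delta}\,\norm{h''}$. Therefore
\[
|h(z)|\leqslant|h(s)|+\delta\max_I|h'|
\leqslant2|h(s)|+|h(t)|+\sqrt2\,\delta^{\frac32}\norm{h''}.
\]
Squaring, we obtain
\[
h(z)^2\lec{(a)}{\leqslant}7\bigl(h(s)^2+h(t)^2+\delta^3\norm{h''}^2\bigr)
\lec{(b)}{\leqslant}7\delta^{-1}\norm{h}_N^2+7\delta^3\norm{h''}^2
\lec{(c)}{\leqslant}A\norm{h}_*^2,
\]
where (a) is the Cauchy--Schwarz inequality with $4+1+2=7$, (b) is
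\eqref{eq:pair}, and (c) holds because \eqref{eq:delta} gives
$7\delta^{-1}\leqslant A$ and $7\delta^3\leqslant A\lambda$.
\end{proof}

Now fix an attack. Let $h:=\ud-g$ be the decoding error, and let
$e_n:=\bar y_n-g(\beta_n)$. At most $\gamma$ of the $e_n$ are nonzero, and
$|e_n|\leqslant2M$. Hence $\frac1N\sum_n|e_n|\leqslant\varepsilon:=2M\gamma/N$.

Since $\ud$ minimizes $J$, the quadratic polynomial $\tau\mapsto J(\ud+\tau h)$
has derivative zero at $\tau=0$. That is,
\[
\frac1N\sum_{n=1}^N\bigl(h(\beta_n)-e_n\bigr)h(\beta_n)
+\lambda\int_\Omega(h''+g'')\,h''=0 .
\]
Rearranging gives
\begin{align}\label{eq:energy}
\norm{h}_*^2=\frac1N\sum_{n=1}^Ne_nh(\beta_n)-\lambda\int_\Omega g''h''
\lec{(a)}{\leqslant}\varepsilon\norm{h}_\infty+\lambda\norm{g''}\norm{h''}
\lec{(b)}{\leqslant}\bigl(\varepsilon\sqrt A+\sqrt\lambda\,\norm{g''}\bigr)\norm{h}_*,
\end{align}
where (a) uses the bound on $\sum_n|e_n|$ and the Cauchy--Schwarz inequality,
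and (b) uses Lemma~\ref{lem:sup} and $\sqrt\lambda\norm{h''}\leqslant\norm{h}_*$.
Thus $\norm{h}_*\leqslant\varepsilon\sqrt A+\sqrt\lambda\norm{g''}$, and a second
use of Lemma~\ref{lem:sup} yields
\begin{align}\label{eq:uniform}
\norm{h}_\infty\leqslant A\varepsilon+\sqrt{A\lambda}\,\norm{g''}.
\end{align}
The right-hand side does not depend on the attack. Since
$|\ud(\alpha_k)-f(x_k)|\leqslant\norm{h}_\infty+\nu|\ue(\alpha_k)-x_k|$, two
applications of $(p+q)^2\leqslant2p^2+2q^2$ give
\[
\risk\leqslant4A^2\varepsilon^2+4A\lambda\norm{g''}^2
+\frac{2\nu^2}{K}\sum_{k=1}^K\bigl(\ue(\alpha_k)-x_k\bigr)^2 .
\]
By the definition of $A$, we have $4A\lambda\leqslant84\lambda^{3/4}+28N^{-3}$.
The assumption $\lambda>C_\lambda N^{-4}$ gives
$A\leqslant7\max\{3,C_\lambda^{-3/4}\}\lambda^{-1/4}$, so
$4A^2\varepsilon^2\leqslant CM^2\gamma^2N^{-2}\lambda^{-1/2}$. This proves
\eqref{eq:main}. \hfill$\square$

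\subsection{Proof of Theorem~\ref{th:enc}}
As in \cite{moradi2024,source}, we use the chain rule. Let
$t=\norm{\ue}_{\Hs}^2$. Since
$\norm{\ue'}_\infty\leqslant\min_\Omega|\ue'|+\int_\Omega|\ue''|
\leqslant\norm{\ue'}+\norm{\ue''}\leqslant\sqrt{2t}$, inequality
\eqref{eq:chain} gives
\begin{align}\label{eq:comp}
\norm{g''}^2\leqslant8\eta^2t^2+2\nu^2t\leqslant8(\nu^2+\eta^2)(1+t)^2 .
\end{align}
Substituting this into \eqref{eq:main} and using $(1+t)^2\geqslant1$ proves the
theorem. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
Let $\rho:=N^{\frac65(a-1)}$. For large $N$ we have $N^{-4}<\lambda\leqslant1$,
so Theorem~\ref{th:main} applies with $C_\lambda=1$. Each of
$\gamma^2N^{-2}\lambda^{-1/2}$, $\lambda^{3/4}$, and $N^{-3}$ is
$\mathcal{O}(\rho)$. By \eqref{eq:main} and \eqref{eq:comp}, it suffices to show
that
\[
\norm{\ue}_{\Hs}=\mathcal{O}(1),\qquad
\frac1K\sum_{k=1}^K\bigl(\ue(\alpha_k)-x_k\bigr)^2=\mathcal{O}(\rho).
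\]
Both hold for a fixed interpolant $\tilde u\in\Hs$, such as the Lagrange
polynomial. If $\ue$ minimizes \eqref{eq:enc}, we compare it with $\tilde u$, as
in \cite{source}. Each of the two nonnegative terms of \eqref{eq:enc} at $\ue$
is then at most $\lame\psi(\norm{\tilde u}_{\Hs}^2)$. For the second term, this
gives $\norm{\ue}_{\Hs}\leqslant\norm{\tilde u}_{\Hs}$, because $\psi$ is
strictly increasing. For the first, it gives a mean squared error of
$\mathcal{O}(\lame)=\mathcal{O}(\rho)$. \hfill$\square$

\end{document}
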